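# Approximation thresholds for robust optimization with monotone objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** An instance of a robust optimization problem consists of a ground set of $n$ elements, a system of feasible subsets with a polynomial time feasibility test, and a list of cost scenarios. An objective turns the costs of a subset into a number, and we seek a feasible subset whose worst value over the scenarios is smallest. For the balanced objective (largest cost minus smallest cost), the best approximation ratio is known to be 2 unless P = NP.

We determine the corresponding threshold for every nonnegative, efficiently computable objective that does not decrease when an element is added. Each such objective has a sequence of constants $\tau_0\ge\tau_1\ge\cdots$. One algorithm achieves ratio $\tau_t$ with $O(n^t\log n)$ feasibility tests, and in the oracle model every smaller ratio needs $\Omega(n^{t+1})$ tests. Unless FPT = W[1], no ratio below the limit is achievable in polynomial time, already when the feasible subsets are set covers. If the objective depends only on a fixed number of largest and smallest costs, then a finite limit is attained, and beating the limit is NP-hard for assignments, spanning trees, paths and cuts.

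For the latter objectives we also treat arbitrary families of uncertainty sets, provided that worst-case values can be computed. Here a single constant separates the ratios achievable in quasi-polynomial time from those that need exponentially many oracle calls. For example, the sum of the $k$ largest costs has threshold $k$ for scenario lists and $\sqrt k$ for centered ellipsoids.

**Keywords** Robust optimization · Balanced optimization · Approximation · Oracle complexity

**Mathematics Subject Classification** 90C27 · 90C17 · 68Q17

## 1 Introduction

We study how well a combinatorial optimization problem can be approximated when its costs are uncertain, and how the answer depends on the objective. The general setting follows in Sect. 2. We start with the assignment problem.

Suppose that every entry of a square matrix has $d$ costs, one for each scenario. In scenario $k$, an assignment $A$ selects a multiset $c_k(A)$ of costs. An objective $\varphi$ turns this multiset into a number, and we want to minimize

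$$\max_{1\le k\le d}\varphi(c_k(A)).$$

Let $d$ be part of the input. If $\varphi$ is the largest cost, the problem is solvable in polynomial time. If $\varphi$ is the total cost, no constant ratio is achievable under standard complexity assumptions. Ficker et al. (2018) found a case in between: if $\varphi$ is the largest cost minus the smallest cost, then ratio 2 is achievable and every smaller ratio is NP-hard. Their algorithms need nothing but a feasibility test, so they apply to a large family of problems.

The values 1, 2 and $\infty$ raise a general question. Which objectives have a robust version with a constant ratio, what is that ratio, and which algorithm attains it?

We answer this question for all monotone objectives. The algorithm is always the same: guess $t$ elements of an optimal solution, discard every element that is too expensive in combination with them, and test whether the rest is feasible. Our main result is that this algorithm is optimal for every monotone objective. No algorithm based on feasibility tests obtains a better ratio without raising the exponent of its running time. Unless FPT = W[1], access to an explicit description of the problem does not lower the threshold for the family as a whole. We then replace scenario lists by arbitrary uncertainty sets. There a different rule for discarding elements, with logarithmically many guessed elements, is optimal for objectives that depend on a fixed number of extreme costs.

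### 1.1 Related literature

Two lines of research meet in this paper. The first varies the uncertainty and mostly keeps the sum objective; see Kouvelis and Yu (1997) and Aissi et al. (2009). With an unbounded number of scenarios, constant ratios are ruled out for network problems by Kasperski and Zieliński (2009), and for selecting items by Kasperski et al. (2013). Ben-Tal and Nemirovski (1998) study ellipsoidal uncertainty, and Bertsimas and Sim (2003) study budgeted uncertainty. Buchheim (2020) proves oracle lower bounds for robust problems with the sum objective. Kasperski and Zieliński (2013) apply ordered weights to the scenarios, whereas the ordered weights in this paper apply to the elements within one scenario.

The second line varies the objective and keeps a single scenario. It includes bottleneck problems (Edmonds and Fulkerson 1970), balanced problems (Martello et al. 1984), the sum of the $k$ largest costs (Gupta and Punnen 1990), the difference between the $k_1$-th largest and the $k_2$-th smallest cost (Turner 2012), and general ordered weights (Fernández et al. 2013).

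The closest work is that of Ficker et al. (2018), whose framework we adopt. For $t=1$ and the balanced objective, our first algorithm is essentially their Algorithm 3. For $t=0$ it is the classical threshold method.

Our proofs borrow two further ideas. Chekuri and Khanna (2004) use one coordinate per clique, together with Ramsey's theorem, to prove hardness for vector scheduling. We use this device in Sect. 4.3; for the sum of the $k$ largest costs, the resulting lower bound is implicit in such earlier reductions. Our second algorithm adapts the method of Alon et al. (2022), who count shattered sets to complete partial concept classes. It can be seen as an approximate version, for hypergraphs, of the theorem of Balas and Yu (1989) that graphs without a large induced matching have few maximal independent sets.

### 1.2 Our results

In Sect. 2 we associate with every monotone objective $\varphi$ constants $\tau_0\ge\tau_1\ge\cdots$ in $[1,\infty]$, with limit $\tau(\varphi)$. Statements about running time assume that values of $\varphi$ can be compared in polynomial time.

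- Every problem in the framework has a $\tau_t$-approximation algorithm with $O(n^t\log n)$ oracle calls, whenever $\tau_t$ is finite (Sect. 3.1). In the oracle model, every smaller ratio needs $\Omega(n^{t+1})$ calls, even with randomization (Sect. 4.1).
- Assume FPT $\ne$ W[1]. A rational ratio $\alpha$ is achievable in polynomial time for all problems in the framework if and only if $\alpha\ge\tau_t$ for some $t$ (Sect. 4.2).
- Suppose that $\varphi$ depends only on a fixed number of largest and smallest costs. Then $\tau(\varphi)=\tau_t$ for some $t$, and every smaller ratio is NP-hard for each of the six problems that Ficker et al. prove hard (Sects. 4.3 and 5.1). The hardness also holds for symmetric norms and for a class of convex dispersion measures (Sect. 5.2). Table 1 lists some thresholds.
- For objectives that depend on a fixed number of extreme costs, every family of uncertainty sets with efficiently computable worst-case values has a threshold $\kappa$. Ratios above $\kappa$ are achievable in quasi-polynomial time, and ratios below $\kappa$ need $2^{\Omega(n)}$ oracle calls (Sects. 3.2 and 4.4). We compute $\kappa$ for centered ellipsoids and convex ordered weights (Sect. 5.3).

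**Table 1** Thresholds for lists of nonnegative cost scenarios. The first row and the case $\theta=1$ are known.

| Objective | $\tau(\varphi)$ |
|---|---|
| Largest cost | $1$ |
| Largest cost minus $\theta$ times the smallest, $0\le\theta\le1$ | $1+\theta$ |
| Sum of the $k$ largest costs | $k$ |
| Sum of the $k$ largest minus sum of the $k$ smallest costs | $2k$ |
| $k_1$-th largest minus $k_2$-th smallest cost, $(k_1,k_2)\ne(1,1)$ | $\infty$ |
| Total absolute deviation from the median | $\infty$ |

## 2 The framework

An instance has a ground set $X$ with $n$ elements and a nonempty system of feasible subsets. Supersets of feasible sets are feasible. The *feasibility oracle* decides whether a given set $Y\subseteq X$ is feasible, and if so returns a feasible subset of $Y$. A problem belongs to the framework if its oracle can be implemented in polynomial time. We use the following problems.

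- *$q$-Uniform Set System.* A set is feasible if it has at least $q$ elements.
- *Assignment.* The elements are the entries of a square matrix. A set is feasible if it contains an assignment.
- *Spanning Tree, Connecting Path, $s,t$-Cut.* The elements are the edges of a graph, which is directed in the case of paths. A set is feasible if it contains a spanning tree, an $s,t$-path, or an $s,t$-cut, respectively.
- *Horn-SAT.* The elements are the literals of a Horn formula. A set is feasible if it contains the true literals of a satisfying assignment.
- *Group Selection.* The ground set is partitioned into groups. A set is feasible if it meets every group.
- *Set Cover.* The elements are subsets of a universe. A collection is feasible if it covers the universe.

We call the first six the *classical problems*. A *transversal* of a family of disjoint sets consists of exactly one element from each of them.

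Costs are taken from a fixed domain, either $\mathbb Q$ or $\mathbb Q_{\ge0}$. For multisets of costs, $P+U$ denotes the union with multiplicities, $P+u$ is $P$ with one more copy of $u$, and $z^{\times m}$ consists of $m$ copies of $z$.

A *monotone objective* is a function $\varphi$ from finite multisets of costs to $\mathbb R_{\ge0}$ with

$$\varphi(\emptyset)=0\qquad\text{and}\qquad\varphi(P)\le\varphi(P+u)\quad\text{for all }P,u.$$

We do not require that $\varphi$ is continuous, convex, homogeneous, or increasing in the costs. Whenever running times are discussed, we assume that $\varphi(P)\le\alpha\varphi(Q)$ can be decided in polynomial time for given $P$, $Q$ and rational $\alpha$.

Given scenarios $c_1,\dots,c_d$, the *value* of a set $Y\subseteq X$ is

$$f(Y)=\max_{1\le k\le d}\varphi(c_k(Y)).$$

The *robust version* of a problem asks for a feasible set of minimum value, and OPT denotes this minimum. The objective is fixed, and the scenarios are part of the input. Since $f$ is monotone, a solution can always be reduced to an actual assignment, tree, path and so on, without increasing its value.

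For $t\ge0$, let $\tau_t=\tau_t(\varphi)$ be the smallest $\alpha\ge1$ such that

$$\varphi(P+U)\le\alpha\cdot\max_{u\in U}\varphi(P+u)\qquad\text{whenever }|P|=t\text{ and }U\ne\emptyset.\tag{1}$$

Thus $\tau_t$ compares adding many costs to $P$ with adding the worst single one of them.

For NP-hardness we use a second constant. Let $\sigma(\varphi)$ be the smallest $\alpha\ge1$ such that, for all costs $z$, all $U\ne\emptyset$ and all $\Delta\ge0$,

$$\varphi(z^{\times m}+u)\le\Delta\ \text{ for all }m\ge0,\ u\in U\quad\Longrightarrow\quad\varphi(U)\le\alpha\Delta.\tag{2}$$

In both definitions the constant is $\infty$ if no such $\alpha$ exists.

**Lemma 1** *We have $\tau_0\ge\tau_1\ge\cdots$, and the limit $\tau(\varphi)$ satisfies $\tau(\varphi)\ge\sigma(\varphi)$.*

*Proof* Let $\tau_t$ be finite, and let $P=P'+p$ with $|P'|=t$. Applying (1) to $P'$ and $U+p$ gives

$$\varphi(P+U)\le\tau_t\max_{v\in U+p}\varphi(P'+v)\le\tau_t\max_{u\in U}\varphi(P+u).$$

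Hence $\tau_{t+1}\le\tau_t$. Under the hypothesis of (2), we have $\varphi(U)\le\varphi(z^{\times t}+U)\le\tau_t\Delta$. Hence $\sigma(\varphi)\le\tau_t$. □

## 3 Algorithms for robust optimization problems

We give two algorithms that apply to every problem in the framework. The first handles scenario lists (Sect. 3.1), and the second handles arbitrary uncertainty sets (Sect. 3.2).

### 3.1 Scenario lists

Algorithm 1 has a fixed parameter $t\ge0$.

**Algorithm 1**

```
1: L := all feasible sets with at most t elements
2: for each proper subset T of X with |T| = t do
3:    sort X \ T as x_1, x_2, ... by nondecreasing f(T ∪ {x})
4:    find by binary search the smallest j ≥ 1
         such that T ∪ {x_1, ..., x_j} is feasible
5:    add this set to L
6: output a set in L of smallest value
```

**Theorem 1** *Let $\varphi$ be a monotone objective with $\tau_t<\infty$. For every problem in the framework, Algorithm 1 is a polynomial time $\tau_t$-approximation algorithm that makes $O(n^t\log n)$ oracle calls.*

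*Proof* The bounds on time and oracle calls are immediate. Let $S$ be an optimal solution. If $|S|\le t$, then line 1 finds it.

Otherwise, consider an iteration with $T\subset S$. Let $j^*$ be the largest index with $x_{j^*}\in S$. The set $T\cup\{x_1,\dots,x_{j^*}\}$ contains $S$, so the index $j$ found in line 4 is at most $j^*$. For all $i\le j$ we get

$$f(T\cup\{x_i\})\le f(T\cup\{x_{j^*}\})\le\mathrm{OPT}.$$

In each scenario $k$, apply (1) with $P=c_k(T)$ and $U=c_k(\{x_1,\dots,x_j\})$. This shows that the set added in line 5 has value at most $\tau_t\cdot\mathrm{OPT}$. □

### 3.2 Arbitrary uncertainty sets

An *order objective* of type $(a,b)$, where $a+b\ge1$, is a monotone objective that depends only on the $a$ largest and the $b$ smallest costs. Precisely, if $|P|\ge a+b$, then deleting all other entries of $P$ does not change $\varphi(P)$.

An *uncertainty set* $\mathcal U$ is any set of scenarios, possibly infinite, for which

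$$f(Y)=\sup_{c\in\mathcal U}\varphi(c(Y))$$

is finite. For an order objective and $r=a+b$, this function satisfies

$$f(\emptyset)=0,\qquad f(Y)=\max\{f(S):S\subseteq Y,\ |S|\le r\}.\tag{3}$$

We say that a function with property (3) has *arity* $r$, and we use no other property of $f$. A *model* of arity $r$ is a class of such functions that is closed under renaming elements and under restricting the ground set. For example, a fixed order objective together with all ellipsoids gives a model. We assume that $f(S)\le\alpha f(S')$ can be decided in polynomial time.

The following configuration turns out to be the only obstacle to approximation. An *$(\alpha,t)$-obstruction* for $f$ consists of a number $\Delta\ge0$, a *core* $C$, and nonempty *petals* $G_1,\dots,G_t$. These sets are pairwise disjoint, $|C\cup G_j|\le r$ for all $j$, and

- $f(C\cup G_j)>\alpha\Delta$ for every $j$;
- $f(C\cup T)\le\Delta$ for every transversal $T$ of the petals.

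The *threshold* of a model $\mathcal M$ is

$$\kappa(\mathcal M)=\inf\{\alpha\ge1:\text{for some }t\text{, no }f\in\mathcal M\text{ has an }(\alpha,t)\text{-obstruction}\}.$$

Fix $r$, $t$ and a rational $\alpha\ge1$, and suppose that $f$ has no $(\alpha,t)$-obstruction. Let $\Delta\ge0$ be a guess for OPT. Call a set *good* if its value is at most $\Delta$. Call a set *bad* if it has at most $r$ elements and its value exceeds $\alpha\Delta$. We want to cover all good sets by few sets that have no bad subset.

A multiset $\mathcal E$ of bad sets is *free for* $T\subseteq X$ if the following holds: however we choose one element from each member of $\mathcal E$, the chosen elements together with $T$ form a good set. Different copies of the same bad set may contribute different elements. Freeness is preserved when $\mathcal E$ or $T$ shrinks.

Let $\Phi(T)$ be the number of multisets that are free for $T$, including the empty one. Thus $\Phi(T)\ge1$ if and only if $T$ is good.

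**Lemma 2** *A free multiset contains each bad set $e$ fewer than $|e|$ times, and it has at most $r!\,(t+r)^r$ distinct members. Hence $\Phi(T)\le n^{O(1)}$, and $\Phi(T)$ can be computed in polynomial time.*

*Proof* From $|e|$ copies of $e$ we could choose all elements of $e$, and $e$ is not good. This proves the first claim.

Suppose that there are more than $r!\,(t+r)^r$ distinct members. By the sunflower lemma of Erdős and Rado (1960), there are $t+r$ of them whose pairwise intersections all equal the same set $C$. At most one of these members equals $C$, and $|C|\le r-1$. So we can set aside $t$ members $C\cup G_1,\dots,C\cup G_t$ with nonempty $G_j$, and use $|C|$ other members to choose all elements of $C$. Freeness shows that $C\cup T'$ is good for every transversal $T'$ of $G_1,\dots,G_t$. This is an $(\alpha,t)$-obstruction, a contradiction.

Free multisets therefore have bounded size. As there are at most $n^r$ bad sets, we can enumerate and test all candidates in polynomial time. □

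For a good set $T$, define

$$Z(T)=\{x\in X:\Phi(T\cup\{x\})>(1-r^{-2})\,\Phi(T)\}.$$

**Lemma 3** *For every good set $T$, the set $Z(T)$ has no bad subset. Every good set $S$ has a subset $T$ with $|T|\le r^2\ln\Phi(\emptyset)$ and $S\subseteq Z(T)$.*

*Proof* Fix a bad set $e$. For a multiset $\mathcal E$ of bad sets different from $e$, let $h(T,\mathcal E)$ be the number of integers $j\ge0$ such that $\mathcal E+e^{\times j}$ is free for $T$. These integers form an initial segment, and $h(T,\mathcal E)\le r$ by Lemma 2. Moreover, $\Phi(T)=\sum_{\mathcal E}h(T,\mathcal E)$.

Write $h=h(T,\mathcal E)$. For every $x\in e$ we have $h(T\cup\{x\},\mathcal E)\le h$. Suppose that $h\ge1$ and that equality holds for all $x\in e$. Then $\mathcal E+e^{\times(h-1)}$ is free for $T\cup\{x\}$ for all $x\in e$. This says that $\mathcal E+e^{\times h}$ is free for $T$, contrary to the definition of $h$. For $h\ge1$ we conclude that

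$$\sum_{x\in e}h(T\cup\{x\},\mathcal E)\le|e|h-1\le(1-r^{-2})\,|e|h.$$

The inequality between the outer terms also holds for $h=0$. Summing over $\mathcal E$ shows that some $x\in e$ has $\Phi(T\cup\{x\})\le(1-r^{-2})\Phi(T)$. Hence $e\not\subseteq Z(T)$.

For the second claim, start with $T=\emptyset$. As long as some $x\in S$ lies outside $Z(T)$, add it to $T$. Each step multiplies $\Phi(T)$ by at most $1-r^{-2}$. Since $T\subseteq S$ stays good, $\Phi(T)$ never drops below 1. So there are at most $r^2\ln\Phi(\emptyset)$ steps. □

**Algorithm 2**

```
1: L := ∅
2: for each Δ in { f(S) : S ⊆ X, |S| ≤ r } do
3:    for each good T ⊆ X with |T| ≤ r² ln Φ(∅) do
4:       if Z(T) is feasible then add Z(T) to L
5: output a set in L of smallest value
```

**Theorem 2** *Let $\mathcal M$ be a model of arity $r$, and let $\alpha>\kappa(\mathcal M)$ be rational. For every problem in the framework and value functions from $\mathcal M$, Algorithm 2 is an $\alpha$-approximation algorithm. Its running time is $n^{O(\log n)}$ times a polynomial in the input length.*

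*Proof* Fix $t$ such that no $f\in\mathcal M$ has an $(\alpha,t)$-obstruction. The running time follows from Lemma 2. By (3), some iteration has $\Delta=\mathrm{OPT}$. By Lemma 3, this iteration finds a set $Z(T)$ that contains an optimal solution and has no bad subset. This set is feasible, and by (3) its value is at most $\alpha\cdot\mathrm{OPT}$. □

## 4 The complexity of robust optimization problems

We now show that both algorithms are optimal. For scenario lists we prove an unconditional oracle bound (Sect. 4.1), a dichotomy for all monotone objectives (Sect. 4.2), and NP-hardness for the classical problems (Sect. 4.3). Section 4.4 treats arbitrary uncertainty sets.

An *oracle algorithm* knows all costs, but learns about feasibility only from the oracle. A randomized oracle algorithm must succeed with probability at least $1/2$.

### 4.1 The number of oracle calls

Let the ground set be partitioned into groups $X_0,\dots,X_t$ of size $m$. Call a set *$r$-thick* if it meets every group and has at least $r$ elements in some group.

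**Lemma 4** *Let $|P|=t$, $|U|=r\ge1$ and $\Delta=\max_{u\in U}\varphi(P+u)$. There are $(t+1)\,2^{O(r)}\log(m+1)$ scenarios such that every transversal of the groups has value at most $\Delta$, and every $r$-thick set has value at least $\varphi(P+U)$. They can be constructed in time $2^{O(r)}$ times a polynomial in $m$ and the encoding length of $P$ and $U$.*

*Proof* We use perfect hash families. There is a nonempty family of $2^{O(r)}\log(m+1)$ maps $\{1,\dots,m\}\to\{1,\dots,r\}$ such that every $r$-element subset is mapped bijectively by at least one of them. It can be constructed in time $2^{O(r)}m^{O(1)}$ (Naor et al. 1995).

Write $U=\{u_1,\dots,u_r\}$. We create one scenario for each group $X_i$ and each map $g$ in the family. The $\ell$-th element of $X_i$ gets cost $u_{g(\ell)}$. The other $t$ groups are matched with the $t$ entries of $P$, and all elements of such a group get the matched entry as their cost.

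In every scenario, a transversal has cost multiset $P+u$ for some $u\in U$. An $r$-thick set has, in some scenario, a cost multiset that contains $P+U$. □

**Theorem 3** *Let $\varphi$ be a monotone objective, and let $1\le\alpha<\tau_t$. Every randomized oracle algorithm with ratio $\alpha$ makes $\Omega(n^{t+1})$ calls in the worst case, even with $O(\log n)$ scenarios.*

*Proof* Choose $P$ and $U$ that violate (1), and apply Lemma 4. Pick a transversal $S$ uniformly at random. Declare a set feasible if it is $r$-thick or contains $S$. When a query is feasible, the oracle returns the query itself.

We have $\mathrm{OPT}\le\Delta$, and thick sets have value above $\alpha\Delta$. So a correct output contains $S$ and is not thick. A set that is not thick contains at most $r^{t+1}$ transversals. Hence it contains $S$ with probability at most $(r/m)^{t+1}$.

Suppose that the algorithm makes at most $N$ calls, and fix its random bits. Consider the run in which exactly the thick queries are declared feasible, cut off after $N$ calls. This run does not depend on $S$, and the true run follows it until a query that is not thick contains $S$. Success therefore requires that one of at most $N+1$ fixed sets, none of them thick, contains $S$. It follows that $(N+1)(r/m)^{t+1}\ge1/2$. Since $m=n/(t+1)$, the claim follows. □

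**Corollary 1** *If $t\ge1$ and $\tau_t\le\alpha<\tau_{t-1}$, then the number of oracle calls needed for ratio $\alpha$ lies between $\Omega(n^t)$ and $O(n^t\log n)$. If $1\le\alpha<\tau_t$ for all $t$, then no polynomial number of calls suffices.*

For the balanced objective, $\tau_0=\infty$ and $\tau_t=2$ for all $t\ge1$. So the $O(n\log n)$ calls made by Algorithm 3 of Ficker et al. (2018) are optimal up to the logarithm. Every exponent can occur: for $\varphi(P)=(1-1/|P|)(\max P-\min P)$, one has $\tau_t=2+2/t$.

### 4.2 Robust set cover

An algorithm for an explicit problem sees more than an oracle algorithm does. The next theorem shows that this does not improve the ratios achievable for the framework as a whole.

We use a theorem of Karthik et al. (2019), who state it for dominating sets, a special case of set covers. Unless FPT = W[1], there are no computable functions $F$ and $T$ such that, given a Set Cover instance of length $N$ that has a cover of size at most $k$, a cover of size at most $F(k)\cdot k$ can be found in time $T(k)N^{O(1)}$.

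**Theorem 4** *Assume FPT $\ne$ W[1]. Let $\varphi$ be a monotone objective whose values can be compared in polynomial time, and let $\alpha\ge1$ be rational. The following are equivalent.*

1. *The robust version of every problem in the framework has a polynomial time $\alpha$-approximation algorithm.*
2. *The robust version of Set Cover has a polynomial time $\alpha$-approximation algorithm.*
3. *There is a $t$ with $\alpha\ge\tau_t$.*

*Proof* Theorem 1 shows that 3 implies 1, and clearly 1 implies 2. Suppose that 2 holds and 3 fails.

Take a Set Cover instance that has a cover of size at most $k$, and put $t=k-1$. Enumerate pairs $P,U$ with $|P|=t$ until one violates (1). The search ends because $\alpha<\tau_t$. Its duration and the number $r=|U|$ are computable functions of $k$.

Form $k$ groups, each a copy of the given collection of sets. For each group, add a new point to the universe and put it into all sets of that group. A collection is now feasible if and only if it meets every group and covers the original universe. Equip the groups with the scenarios of Lemma 4.

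Some transversal is feasible, so the approximation algorithm returns a cover of value at most $\alpha\Delta<\varphi(P+U)$. This cover is not $r$-thick. Since it meets every group, it has fewer than $r$ sets in each group. We obtain a cover of the original universe with fewer than $rk$ sets, in time $T(k)N^{O(1)}$ for a computable $T$. This contradicts the theorem quoted above. □

Set Cover cannot be replaced by an arbitrary classical problem here. For example, $\varphi(P)=|P|$ has $\tau(\varphi)=\infty$, but it is trivial to minimize over assignments. This is why we need the second constant $\sigma(\varphi)$.

### 4.3 The classical problems

We use the following result of Zuckerman (2007), which builds on Håstad (1999). For every $\varepsilon>0$, it is NP-hard to distinguish $N$-vertex graphs with an independent set of size at least $N^{1-\varepsilon}$ from those whose independent sets all have size at most $N^\varepsilon$.

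**Lemma 5** *Fix $r\ge2$, and consider a classical problem or Group Selection. Given an instance and a graph $H$ on its ground set, it is NP-hard to distinguish between the following cases:*

- *some feasible set is independent in $H$;*
- *every feasible set contains a clique of $H$ of size $r$.*

*Proof* Let $G=(V,E)$ be an instance of Zuckerman's problem with $\varepsilon=1/(2r)$, and put $q=\lceil N^{1-\varepsilon}\rceil$. We construct an instance in which some elements are labeled by vertices of $G$, with two properties:

(i) every feasible set has at least $q$ labeled elements;

(ii) for every $I\subseteq V$ with $|I|=q$, some feasible set has exactly $q$ labeled elements, and their labels form $I$.

The constructions are as follows.

- *$q$-Uniform Set System.* Take $X=V$.
- *Group Selection.* Take $q$ copies of $V$ as groups.
- *Assignment.* Index the rows by $V$, and label the first $q$ entries of row $v$ by $v$.
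- *Spanning Tree and Connecting Path.* Take nodes $s_0,\dots,s_q$, with terminals $s_0$ and $s_q$. For each $i$ and each $v$, add a path of two edges from $s_{i-1}$ to $s_i$, and label its first edge by $v$.
- *$s,t$-Cut.* Join the terminals by $q$ internally disjoint paths of $N$ edges each. Label the edges of each path bijectively by $V$.
- *Horn-SAT.* Take the clauses $\bigvee_{v\in V}\bar y_{i,v}$ for $1\le i\le q$, and label $\bar y_{i,v}$ by $v$.

Property (i) is clear in each case. For (ii), take all unlabeled elements and $q$ labeled ones, one from each of the $q$ groups, columns, stages, paths or clauses. For the uniform set system, take $I$ itself.

Join two labeled elements in $H$ if their labels are equal or adjacent in $G$. If $G$ has an independent set of size $q$, then (ii) gives a feasible set that is independent in $H$.

In the other case, put $p=\lfloor N^\varepsilon\rfloor+1$. No $p$ labeled elements are independent in $H$. Every graph on at least $p^{r-1}$ vertices has a clique of size $r$ or an independent set of size $p$ (Erdős and Szekeres 1935). For large $N$ we have $q\ge p^{r-1}$, so by (i) every feasible set contains a clique of size $r$. □

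**Theorem 5** *Let $\varphi$ be a monotone objective, and let $1\le\alpha<\sigma(\varphi)$. For each classical problem, it is NP-hard to approximate the robust version within ratio $\alpha$.*

*Proof* Fix $z$, $U$ and $\Delta$ that violate (2). Then $r=|U|\ge2$. Take an instance from Lemma 5. For each clique $Q$ of size $r$ in $H$, create a scenario in which the elements of $Q$ get the entries of $U$ and all other elements get cost $z$. Add the scenario in which all costs are $z$. This gives at most $n^r+1$ scenarios.

An independent set meets each clique in at most one element, so its value is at most $\Delta$. A set that contains a clique of size $r$ has value at least $\varphi(U)>\alpha\Delta$. □

### 4.4 Arbitrary uncertainty sets

**Theorem 6** *Let $\mathcal M$ be a model of arity $r$, and let $1\le\alpha<\kappa(\mathcal M)$.*

1. *Every randomized oracle algorithm with ratio $\alpha$ for value functions from $\mathcal M$ makes $2^{\Omega(n)}$ calls on instances of arbitrarily large size $n$.*
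2. *Suppose that a function in $\mathcal M$ together with an $(\alpha,t)$-obstruction can be constructed in time polynomial in $t$. Then ratio $\alpha$ is NP-hard for Connecting Path and $s,t$-Cut (with parallel edges allowed), and for Horn-SAT.*

*Proof* For every $t$, some function in $\mathcal M$ has an $(\alpha,t)$-obstruction. Restrict it to the core and the petals, so that $t\le n\le rt$.

For part 1, pick a transversal $T$ of the petals uniformly at random. Declare a set feasible if it contains $C\cup T$ or some $C\cup G_j$. A correct output contains $C\cup T$ and no $C\cup G_j$. If a fixed set contains $C$ but no $C\cup G_j$, then it misses an element of every petal, so it contains $T$ with probability at most $(1-1/r)^t$. As in the proof of Theorem 3, an algorithm with $N$ calls must satisfy $(N+1)(1-1/r)^t\ge1/2$.

For part 2, take a Group Selection instance and a graph $H$ from Lemma 5. (Petals have at least two elements since $\alpha\ge1$, so $r\ge2$.) Construct an obstruction with a sufficiently large polynomial number of petals. By keeping at least a $1/r$ fraction of them, we may assume that all petals have the same size $\rho\le r$.

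Give each clique $Q$ of size $\rho$ in $H$ its own petal, and name the elements of this petal $(x,Q)$, for $x\in Q$. For each vertex $x$ of $H$, the *bundle* $B(x)$ consists of all elements $(x,Q)$ and one dummy element. Every dummy element is taken from a petal that is used for nothing else. Consider the condition

$$Y\text{ contains }C\text{, and each group has an element }x\text{ with }B(x)\subseteq Y.\tag{4}$$

If the groups have an independent transversal, then its bundles meet each petal at most once. Together with $C$ they give a set that satisfies (4) and has value at most $\Delta$. In the other case of Lemma 5, every set that satisfies (4) contains $C$ and a whole petal, so its value exceeds $\alpha\Delta$.

It remains to express (4) in the three problems. For Connecting Path, arrange each bundle as a path, put the bundles of each group in parallel, and put the groups and the elements of $C$ in series. For $s,t$-Cut, exchange the roles of series and parallel composition.

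For Horn-SAT, introduce a variable $y_e$ for each element $e$ of $C$ or of a bundle, and identify $e$ with the literal $\bar y_e$. Introduce a variable $w_x$ for each vertex $x$ of $H$. The clauses are $\bar y_e$ for $e\in C$, then $\bar y_e\vee w_x$ for $e\in B(x)$, and finally $\bigvee_x\bar w_x$ over each group. All other literals are new dummy elements. The true literals of every satisfying assignment satisfy (4). Conversely, a transversal gives a satisfying assignment in which only its variables $w_x$, the variables of its bundles and those of $C$ are false. The two bounds above therefore carry over. □

**Remark 1** Theorem 2 cannot be improved to polynomially many calls for deterministic oracle algorithms. Alon et al. (2022) construct families $\mathcal H$ of partial truth assignments to $m$ variables with two properties. No two variables receive all four pairs of values. Yet $m^{(\log m)^{1-o(1)}}$ total assignments are needed to extend all members of $\mathcal H$. The construction of Pabbaraju (2026) raises this bound to $m^{\Omega(\log m)}$.

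Let $X$ be the set of literals. For nonempty $Y$, put $f(Y)=4$ if $Y$ contains a complementary pair. Otherwise put $f(Y)=1$ if every two distinct literals of $Y$ occur together in a member of $\mathcal H$, and $f(Y)=2$ if not. These functions have arity 2. By the first property they have no $(2,2)$-obstruction, so the model they generate has threshold at most 2.

Now declare a set feasible if it contains a complementary pair or a hidden member $S$ of $\mathcal H$. An algorithm with ratio 3 must query or output a superset of $S$ without a complementary pair. Consider the run in which all queries without a complementary pair are rejected. These queries and the output must cover all members of $\mathcal H$. By the second property, their number is superpolynomial.

## 5 Special cases: computing the threshold

For the classical problems, Theorems 1 and 5 meet whenever $\sigma(\varphi)=\tau(\varphi)$. We prove this equality for three classes of objectives, and then turn to ellipsoids.

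### 5.1 Order objectives

**Theorem 7** *Every order objective $\varphi$ of type $(a,b)$ satisfies $\tau_{a+b}=\tau(\varphi)=\sigma(\varphi)$. If this number is finite, it is achieved in polynomial time for every problem in the framework. Every smaller constant ratio is NP-hard for each classical problem.*

*Proof* By Lemma 1 and Theorems 1 and 5, it suffices to show $\tau_{a+b}\le\sigma(\varphi)$ when $\sigma(\varphi)$ is finite. Let $|P|=a+b$ and $\Delta=\max_{u\in U}\varphi(P+u)$.

Choose $z\in P$ such that at least $a$ entries of $P$ are at least $z$, and at least $b$ entries are at most $z$. Adding copies of $z$ to a multiset that contains $P$ changes neither its $a$ largest nor its $b$ smallest entries. Hence $\varphi(P+u+z^{\times m})\le\Delta$ for all $u\in U$ and all $m$. By monotonicity, $\varphi(z^{\times m}+v)\le\Delta$ for all $v\in P+U$. Now (2) gives $\varphi(P+U)\le\sigma(\varphi)\Delta$. □

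Write $p^{(i)}$ for the $i$-th largest and $p_{(j)}$ for the $j$-th smallest entry of $P$. Let $\lambda_1,\dots,\lambda_a$ and $\mu_1,\dots,\mu_b$ be nonnegative rationals, where $a,b\ge1$. Denote their sums by $\Lambda$ and $M$, and assume $\Lambda>0$ and $\Lambda\ge M$. For nonnegative costs and $|P|\ge a+b$, put

$$\varphi(P)=\sum_{i=1}^a\lambda_i\,p^{(i)}-\sum_{j=1}^b\mu_j\,p_{(j)}.\tag{5}$$

On smaller multisets, $\varphi$ may take any values that keep it monotone, for instance 0.

**Theorem 8** *The objective (5) has threshold*

$$\tau(\varphi)=\frac{\Lambda}{\lambda_1}\cdot\max\left\{1,\ \frac{\lambda_1+\mu_1}{\mu_1+\Lambda-M}\right\},$$

*where the value is $\infty$ if a denominator vanishes.*

*Proof* We compute $\sigma(\varphi)$. Put $D=\Lambda-M$. For large $m$,

$$\varphi(z^{\times m}+u)=Dz+\lambda_1\max\{u-z,0\}+\mu_1\max\{z-u,0\}.$$

The multiset $U=1^{\times a}+0^{\times b}$ has $\varphi(U)=\Lambda>0$. If $\lambda_1=0$, it satisfies the hypothesis of (2) with $z=0$ and $\Delta=0$. If $\mu_1+D=0$, it does so with $z=1$ and $\Delta=0$. In both cases $\sigma(\varphi)=\infty$.

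Now let both denominators be positive. If $\Delta=0$, the hypothesis of (2) forces $Dz=0$ and $u=z$ for all $u\in U$, so $\varphi(U)=0$. By scaling we may therefore assume $\Delta=1$. Put $s=1-Dz$. The hypothesis says that $s\ge0$ and that all entries of $U$ lie in $[\ell,h]$, where

$$h=z+s/\lambda_1,\qquad\ell=\max\{0,\ z-s/\mu_1\},$$

with $\ell=0$ if $\mu_1=0$. The largest possible value of $\varphi(U)$ is $\Lambda h-M\ell$.

Put $z_0=1/(\mu_1+D)$. For $0\le z\le z_0$ we have $\ell=0$, and $\Lambda h$ is affine in $z$. Its values at the two endpoints are

$$\frac{\Lambda}{\lambda_1}\qquad\text{and}\qquad\frac{\Lambda}{\lambda_1}\cdot\frac{\lambda_1+\mu_1}{\mu_1+D}.$$

Values $z>z_0$ are possible only if $\mu_1>0$. There $\Lambda h-M\ell=1+s(\Lambda/\lambda_1+M/\mu_1-1)$, which does not increase with $z$. The formula follows. □

### 5.2 Norms and dispersion measures

The next two classes may depend on all entries of $P$.

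A *symmetric norm* is a norm on finitely supported sequences that is invariant under permutations and sign changes. It defines a monotone objective.

A *convex dispersion measure* is a monotone objective on $\mathbb Q$ that, for every fixed number of entries, is convex, positively homogeneous, and unchanged when the same constant is added to all entries. For such an objective put

$$\beta_m^{\pm}=\varphi\big(0^{\times m}+\{\pm1\}\big),\qquad\beta^\pm=\sup_m\beta_m^\pm,\qquad\gamma=\sup\{\varphi(P):\text{all entries of }P\text{ lie in }[0,1]\}.$$

Here $\beta^+$ and $\beta^-$ measure the effect of a single high or low outlier.

**Theorem 9** *In each of the following cases $\sigma(\varphi)=\tau(\varphi)$.*

1. *If $\varphi$ is a symmetric norm, then $\tau(\varphi)=\tau_0=\sup_k\varphi(1^{\times k})/\varphi(1^{\times1})$.*
2. *If $\varphi$ is a convex dispersion measure with $0<\beta^\pm<\infty$, then $\tau(\varphi)=\gamma\,(1/\beta^++1/\beta^-)\ge2$.*

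*Proof* For a symmetric norm, adding zeros does not change the value. So (2) with $z=0$ implies (1) with $t=0$, and $\tau_0\le\sigma(\varphi)$. Symmetric norms are nondecreasing in the absolute values of the entries, which gives the formula for $\tau_0$.

For part 2, take rationals $b^\pm\ge\beta^\pm$. Every multiset with entries in $[-1/b^-,1/b^+]$ satisfies the hypothesis of (2) with $z=0$ and $\Delta=1$. Hence $\sigma(\varphi)\ge\gamma(1/b^++1/b^-)$. Letting $b^\pm$ tend to $\beta^\pm$ gives the lower bound, and settles the case $\gamma=\infty$.

For the upper bound, let $t\ge2$ be so large that $\beta^\pm_{t-1}>0$. Let $|P|=t$, let $z$ be the mean of $P$, and put $\Delta=\max_{u\in U}\varphi(P+u)$. By convexity and symmetry, replacing some entries by their mean does not increase $\varphi$. For $u\in U$ with $u\ge z$, this gives

$$\Delta\ge\varphi(z^{\times t}+u)\ge(u-z)\,\beta^+_{t-1}.$$

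For $p\in P$ with $p\ge z$, the mean $z'$ of the other entries of $P$ is at most $z$. So

$$\Delta\ge\varphi(P)\ge(p-z')\,\beta^+_{t-1}\ge(p-z)\,\beta^+_{t-1}.$$

The same bounds hold below $z$, with $\beta^-_{t-1}$. Thus $P+U$ lies in an interval of length $\Delta(1/\beta^+_{t-1}+1/\beta^-_{t-1})$, and

$$\tau_t\le\gamma\,(1/\beta^+_{t-1}+1/\beta^-_{t-1}).$$

Now let $t\to\infty$ and use Lemma 1. The threshold is at least 2 because $\gamma\ge\beta^\pm$. □

So no dispersion measure in this class has a smaller threshold than the balanced objective. The total absolute deviation from the median has $\beta^\pm=1$ and $\gamma=\infty$. The same holds for the square root of the total squared deviation from the mean. Neither allows a constant ratio for any classical problem, unless P = NP.

### 5.3 Ellipsoidal uncertainty

Let $w\in\mathbb Q^r$ have nonzero entries. Let $\varphi_w(P)$ be the maximum of 0 and of all sums $\sum_iw_ip_i$, where $p_1,\dots,p_r$ are entries in distinct positions of $P$. This is an order objective.

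A *centered ellipsoid* is given by rational vectors $v(x)$, $x\in X$, of arbitrary dimension. Its scenarios are the maps $x\mapsto\langle\xi,v(x)\rangle$ with $\|\xi\|_2\le1$. Hence $f(Y)=0$ if $|Y|<r$, and otherwise

$$f(Y)=\max\Big\{\Big\|\sum_{i=1}^rw_i\,v(x_i)\Big\|_2:\ x_1,\dots,x_r\in Y\text{ distinct}\Big\}.$$

Let $\mathcal M_w$ be the model formed by these functions.

**Theorem 10** *We have $\kappa(\mathcal M_w)=\|w\|_1/\|w\|_2$. Every larger ratio is achievable in quasi-polynomial time for all problems in the framework. Every smaller ratio is NP-hard for the three problems in Theorem 6.*

*Proof* Let $e_1,\dots,e_t$ be the standard unit vectors. Take an empty core, and let petal $j$ have $r$ elements with vectors $\operatorname{sign}(w_i)\,e_j$, for $1\le i\le r$. Every petal has value $\|w\|_1$, and every transversal has value at most $\|w\|_2$. This proves the lower bound on $\kappa(\mathcal M_w)$ and, by Theorem 6, the hardness.

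For the upper bound, consider an obstruction for ratio $\alpha$ with many petals. Each set $C\cup G_j$ has exactly $r$ elements. Order it so that its value is attained. By keeping at least a $1/r!$ fraction of the petals, we may assume that each core element has the same position in all these orders. Let $t$ be the number of remaining petals, and let $y_{j,i}$ be the vector in position $i$ of $C\cup G_j$. Define

$$\bar y_i=\frac1t\sum_jy_{j,i},\qquad\rho_i^2=\frac1t\sum_j\|y_{j,i}-\bar y_i\|_2^2,\qquad\rho=\max_i\rho_i.$$

Put $A=\|\sum_iw_i\bar y_i\|_2^2$, $W=\|w\|_1^2$, $V=\|w\|_2^2$ and $\eta=W/(t-1)$. We may assume $t\ge r$ and $\eta<V$.

In each position the deviations $y_{j,i}-\bar y_i$ sum to zero. So for uniformly random distinct indices $j,j'$ and all positions $i,i'$, the Cauchy–Schwarz inequality gives

$$\big|\,\mathbb E\,\langle y_{j,i}-\bar y_i,\ y_{j',i'}-\bar y_{i'}\rangle\,\big|\le\frac{\rho^2}{t-1}.$$

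Choose distinct indices $j_1,\dots,j_r$ uniformly at random. The vectors $y_{j_1,1},\dots,y_{j_r,r}$ belong to distinct elements, all lying in the core or in one transversal. Taking the expected squared norm of their weighted sum yields

$$\Delta^2\ge A+\sum_iw_i^2\rho_i^2-\eta\rho^2.\tag{6}$$

If $\rho>0$, let $i^*$ be a position with $\rho_{i^*}=\rho$. This position is not occupied by a core element. The same argument for $y_{j_1,i^*},\dots,y_{j_r,i^*}$ yields

$$\Delta^2\ge(V-\eta)\rho^2,\tag{7}$$

which is also true if $\rho=0$. By the triangle inequality, followed by (6) and (7),

$$\begin{aligned}
\alpha^2\Delta^2<\frac1t\sum_jf(C\cup G_j)^2&\le A+\Big(\sum_i|w_i|\rho_i\Big)^2\\
&\le A+\sum_iw_i^2\rho_i^2+(W-V)\rho^2\\
&\le\Delta^2+(W-V+\eta)\rho^2\ \le\ \frac{W}{V-\eta}\,\Delta^2.
\end{aligned}$$

Hence $\alpha^2<W/(V-\eta)$. Since $\eta\to0$ as $t\to\infty$, obstructions for a ratio $\alpha>\sqrt{W/V}$ have a bounded number of petals. Theorem 2 now gives the algorithm. □

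Under centered ellipsoids, the sum of the $k$ largest costs thus has threshold $\sqrt k$. The sum of the $k$ largest minus the sum of the $k$ smallest costs has threshold $\sqrt{2k}$.

## 6 Conclusion

The ratios 1, 2 and $\infty$ for the robust bottleneck, balanced and sum objectives are three values of one constant $\tau(\varphi)$. For every monotone objective, a single algorithm gives the optimal trade-off between ratio and number of oracle calls, up to a logarithmic factor. Unless FPT = W[1], it achieves every rational ratio that is achievable in polynomial time throughout the framework. For order objectives, symmetric norms and the dispersion measures of Theorem 9, beating the threshold is NP-hard for each classical problem. For order objectives, a second algorithm approaches the threshold of any model of uncertainty in quasi-polynomial time.

Some questions remain. Our results do not cover objectives that can decrease when an element is added. Theorem 5 fails for 2SAT, whose robust balanced version is solvable in polynomial time (Ficker et al. 2018), and we do not know the threshold of 2SAT for general objectives. Finally, Remark 1 rules out a polynomial version of Theorem 2 in the deterministic oracle model, but it leaves open whether the ratios of Theorem 10 can be achieved in polynomial time for all weights.
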